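# Feature Learning Dynamics of Two-Layer Linear Networks on Arbitrary Data, up to the Optimal Learning Rate

Claude

*Autonomous unpublished manuscript*

Huang, Chen, Xu, Wang and Suzuki showed that gradient descent on a two-layer linear network first aligns the weights with $\mathbf X^\top\mathbf y$ and then fits the labels. Their theorem needs nearly orthogonal samples, and it fixes the learning rate only up to an unspecified constant. We remove the condition on the samples and determine the constant. For any training set, any width $m$ and any learning rate below $\eta_*=mn/(\|\mathbf X\|^2\|\mathbf X^\dagger\mathbf y\|)$, gradient descent from small initialization leaves the loss plateau at an explicit time and then converges linearly to a global minimum. For every input matrix there are labels for which no larger threshold is possible. Near $\eta_*$ the loss is not monotone, so descent arguments do not apply. We replace them with a two-step maximum principle over the spectrum of the data.

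## 1. Introduction

Two-layer linear networks are the simplest models whose tangent kernel changes during training. Huang et al. [1] described this change for discrete gradient descent at finite width. In a first stage the neurons turn toward $\mathbf X^\top\mathbf y$ while the loss stays flat. In a second stage they grow and the loss falls.

Their proof assumes that $\mathbf X\mathbf X^\top$ is close to a multiple of the identity. The direction $\mathbf X^\top\mathbf y$ then nearly solves the regression problem, and the second stage is essentially one-dimensional. The remaining error has to be absorbed into the target accuracy, so that accuracy enters the hypotheses.

On general data the neurons must keep turning during the second stage. At a large learning rate they turn while the fast directions oscillate, the layers lose their balance, and the loss sometimes rises. To our knowledge, convergence from small initialization up to the sharp learning rate was known only for isotropic problems.

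This paper makes three contributions.

- We prove linear convergence on arbitrary data for every learning rate below $\eta_*$. This is the best possible threshold in terms of $\mathbf X$ and $\|\mathbf X^\dagger\mathbf y\|$.
- We extend the two-stage description to this whole range. The neurons and the tangent kernel are tracked for all time, with an error that vanishes with the initialization scale.
- We introduce a maximum principle that controls the iterates when the loss is not monotone.

## 2. Related Work

**Feature learning in linear networks.** Saxe et al. [2] solved gradient flow for whitened inputs. Early kernel alignment was identified in [3] and studied in high dimension, for whitened inputs, in [4]. Anisotropic inputs are considered in [5]. Jacot et al. [6] showed that gradient flow leaves the origin along a path of width one, and our comparison with a single neuron follows that idea.

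**Convergence of gradient descent.** Linear rates for two-layer linear networks are proved in [7, 8, 9]. These are descent arguments, and their admissible steps depend on a margin or an imbalance of the initialization. The bound of Zhang and Peyré [9], for example, tends to zero with the initialization scale.

**Large learning rates.** After [10], Liang and Montúfar [11] found the exact critical step for scalar factorization. Moon [12] reached the stability threshold for rank-one matrix factorization. Both allow large initializations, but both treat isotropic losses. For general covariance, Fang et al. [13] determined the largest step at which some minimum attracts its neighborhood. Their convergence statement is local. Local stability does not imply global convergence in general, as logistic regression shows [14].

**Ideas used in the proof.** Nested invariant sets appear in [11, 12], where they are ellipsoids. Ours are boxes in spectral coordinates, like the invariant rectangles of monotone dynamical systems, and they are invariant only over two steps. The layer imbalance is the standard conserved quantity of gradient flow [15]. Our potential $F$ adds to it a form of the mirror-flow potential of [16]. Lemma A.2 is an elementary sign-change argument of Descartes type.

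## 3. Preliminaries

### 3.1. Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm. For a quantity $x$ at the current step, $x^+$ and $x^{++}$ are its next two values, and $\Delta x=x^+-x$. Positive constants $c,C$ may change from line to line. They depend only on the numbers $\bar\kappa,\bar h$ of Assumption 4.1.

### 3.2. Data Model

The data $\mathbf X\in\mathbb R^{n\times d}$ and $\mathbf y\in\mathbb R^n$ are arbitrary, with $\gamma=\|\mathbf X^\top\mathbf y\|^2>0$. Let $\hat{\boldsymbol\beta}=\mathbf X^\dagger\mathbf y$ be the minimum-norm least-squares solution. Let $\kappa$ be the ratio of the largest to the smallest nonzero eigenvalue of $\mathbf X^\top\mathbf X$. We use the unit vectors
$$\mathbf e=\mathbf X^\top\mathbf y/\sqrt\gamma,\qquad \boldsymbol\beta=\hat{\boldsymbol\beta}/\|\hat{\boldsymbol\beta}\|.$$

### 3.3. Neural Network Model and Gradient Descent

The model is that of [1]. Both $\mathbf W\in\mathbb R^{d\times m}$ and $\mathbf v\in\mathbb R^m$ are trained with learning rate $\eta$ on
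$$L=\frac1{2n}\Big\|\frac1m\mathbf X\mathbf W\mathbf v-\mathbf y\Big\|^2 .$$
Let $L_*=\min L$, and let $B=\|\mathbf X\hat{\boldsymbol\beta}\|^2/(2n)$ be the excess loss of the zero predictor. Put
$$\eta_*=\frac{mn}{\|\mathbf X\|^2\|\hat{\boldsymbol\beta}\|},\qquad h=\frac\eta{\eta_*},\qquad k=\frac{\eta\sqrt\gamma}{mn},\qquad \mathbf H=h\frac{\mathbf X^\top\mathbf X}{\|\mathbf X\|^2},\qquad Y^2=\boldsymbol\beta^\top\mathbf H\boldsymbol\beta .$$

Let $\mathbf P$ project onto the row space of $\mathbf X$. The part $(\mathbf I-\mathbf P)\mathbf W$ never moves and does not affect training, so we work on the row space. There $\mathbf H$ has spectrum in $[h/\kappa,h]$. Also $\mathbf H\boldsymbol\beta=k\mathbf e$, and $k,Y^2\in[h/\kappa,h]$.

We normalize the weights as
$$\mathbf Z=\begin{pmatrix}\mathbf U\\ \mathbf u^\top\end{pmatrix}=\big(m\|\hat{\boldsymbol\beta}\|\big)^{-1/2}\begin{pmatrix}\mathbf P\mathbf W\\ \mathbf v^\top\end{pmatrix}.$$
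The column $\mathbf z_r$ is the $r$-th neuron. Gradient descent becomes
$$\mathbf U^+=\mathbf U+\mathbf g\mathbf u^\top,\qquad \mathbf u^+=\mathbf u+\mathbf U^\top\mathbf g,\qquad \mathbf g=\mathbf H(\boldsymbol\beta-\mathbf U\mathbf u).\tag{1}$$
The residual $\mathbf r=\mathbf H^{1/2}(\boldsymbol\beta-\mathbf U\mathbf u)$ satisfies $L-L_*=B\|\mathbf r\|^2/Y^2$. Multiplying out (1) gives
$$\mathbf r^+=(\mathbf I-\mathbf A(\mathbf Z))\mathbf r,\qquad \mathbf A(\mathbf Z)=\langle\mathbf u,\mathbf u^+\rangle\mathbf H+\mathbf H^{1/2}\mathbf U\mathbf U^\top\mathbf H^{1/2}.\tag{2}$$

### 3.4. Neural Tangent Kernel

The tangent kernel [17] on the training set is
$$\boldsymbol\Theta=\frac{\|\hat{\boldsymbol\beta}\|}m\,\mathbf X\big(\|\mathbf u\|^2\mathbf I+\mathbf U\mathbf U^\top\big)\mathbf X^\top .\tag{3}$$

## 4. Main Results

Define $\alpha\ge0$, a unit vector $\mathbf p\in\mathbb R^m$, and two measures of the initial size by
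$$\alpha\mathbf p=\tfrac12(\mathbf u_0+\mathbf U_0^\top\mathbf e),\qquad R=\|\mathbf Z_0\|,\qquad \nu=R+R^3/\alpha .$$
Note that $\alpha\le R$.

**Assumption 4.1.** *Fix any $\bar\kappa\ge1$ and any $\bar h<1$.*

*(1) The data satisfy $\kappa\le\bar\kappa$.*

*(2) The learning rate satisfies $0<\eta\le\bar h\,\eta_*$.*

*(3) The initialization satisfies $\alpha>0$ and $\nu\le c$, for a sufficiently small $c=c(\bar\kappa,\bar h)$.*

Condition (1) excludes no dataset. It only records what the constants depend on. Condition (3) holds for almost every initialization once it is scaled down enough. There is no condition on the width or the label noise, and none involves a target accuracy.

### 4.1. Two-Stage Dynamics up to the Optimal Learning Rate

We compare the network with a single neuron:
$$\mathbf w^+=\mathbf w+v\mathbf H(\boldsymbol\beta-v\mathbf w),\qquad v^+=v+\mathbf w^\top\mathbf H(\boldsymbol\beta-v\mathbf w),\qquad(\mathbf w_0,v_0)=\alpha(\mathbf e,1).\tag{4}$$
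The matrices $\bar{\mathbf Z}_t=\binom{\mathbf w_t}{v_t}\mathbf p^\top$ also solve (1). Put
$$s_t=\alpha(1+k)^t,\qquad t_1=\frac{\log(1/\alpha)}{\log(1+k)},\qquad q=\min\Big\{\frac h{4\kappa},\frac{1-h}{18}\Big\}.$$

**Theorem 4.1.** *Under Assumption 4.1, gradient descent converges to a global minimum, and the following hold.*

*(i) For $t\le t_1$, the neurons grow along $\mathbf X^\top\mathbf y$ and the loss stays on its plateau:*
$$\Big\|\mathbf Z_t-s_t\tbinom{\mathbf e}1\mathbf p^\top\Big\|\le C(\nu+s_t^3),\qquad |L(t)-L_*-B|\le CB(\nu+s_t)^2 .$$

*(ii) For $t\ge t_1$, the loss converges linearly:*
$$L(t)-L_*\le CB(1-q)^{2(t-t_1)}.$$

*(iii) For all $t\ge0$ and every neuron $r$,*
$$\|\mathbf Z_t-\bar{\mathbf Z}_t\|\le C\nu,\qquad \Big\|\mathbf z_r(t)-p_r\tbinom{\mathbf w_t}{v_t}\Big\|\le C\nu\Big(|p_r|+\frac{\|\mathbf z_r(0)\|}R\Big),$$
$$\Big\|\boldsymbol\Theta_t-\frac{\|\hat{\boldsymbol\beta}\|}m\mathbf X\big(v_t^2\mathbf I+\mathbf w_t\mathbf w_t^\top\big)\mathbf X^\top\Big\|\le C\nu\,\frac{\|\hat{\boldsymbol\beta}\|\|\mathbf X\|^2}m .$$
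*Moreover $(\mathbf w_t,v_t)\to(\boldsymbol\beta/v_\infty,v_\infty)$ with $\frac12\le v_\infty^2\le1$.*

The plateau therefore ends at $t_1+O(1/k)$. The learned feature is $\mathbf X^\top\mathbf y$ in the first stage and turns to $\mathbf X^\dagger\mathbf y$ in the second.

The matching negative statement follows from the instability theorem of [13].

**Proposition 4.2.** *If $\eta>mn/\sqrt\gamma$, the initializations from which gradient descent converges to a global minimum form a null set. We have $mn/\sqrt\gamma=\eta_*$ whenever $\mathbf X^\top\mathbf y$ is a top eigenvector of $\mathbf X^\top\mathbf X$. For every dataset and every $\eta>4\eta_*$, the limit in Theorem 4.1(iii) fails for almost every sufficiently small initialization.*

**Comparison with [1].** The data in [1] satisfy $\|\mathbf X\mathbf X^\top-\operatorname{tr}(\boldsymbol\Sigma)\mathbf I\|\le\frac12\operatorname{tr}(\boldsymbol\Sigma)$ with high probability, where $\boldsymbol\Sigma$ is the input covariance. Then $\kappa\le3$ and $L_*=0$, and $\eta_*\asymp mn/(\|\mathbf y\|\sqrt{\operatorname{tr}\boldsymbol\Sigma})$ has the order of their learning-rate bound.

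For labels of order one and $\operatorname{tr}\boldsymbol\Sigma\ge1$, their initialization has scale $O((n\operatorname{tr}\boldsymbol\Sigma)^{-1/2})$. Lemma A.4 then gives $\nu=O(n^{-3/4}+m^{-3/4})$ with probability at least $1-2e^{-m/13}$. So Theorem 4.1 applies for large $n$ and $m$. It gives loss $\epsilon$ after $t_1+O(k^{-1}\log(B/\epsilon))$ steps, for all $\epsilon\le B/2$ along the same run.

Table 1: Results on discrete gradient descent.

| Work | Data | Learning rate | Conclusion |
|---|---|---|---|
| [1] | Nearly orthogonal | Unspecified constant | Two stages, to a preset accuracy |
| [8, 9] | General | Depends on the initialization | Linear rate |
| [11, 12] | Isotropic | Sharp | Convergence from an explicit region |
| [13] | General | Sharp | Convergence near a minimum |
| This work | General | All $\eta<\eta_*$ | Two stages and a linear rate |

## 5. Proof Sketch

Complete proofs are in the appendix. To treat all neurons together, we use the norm
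$$\|\mathbf Z\|_*=\max\Big\{\|\mathbf Z\|,\ \max_r\frac{\|\mathbf z_r\|}{|p_r|+\|\mathbf z_r(0)\|/R}\Big\}.$$
Neurons that start at zero stay at zero and are omitted.

### 5.1. Iterative Analysis of Gradient Descent

**Phase 1: Feature learning.** Near the origin, (1) is a linear map with one expanding direction plus a cubic term. Let $\bar s=(108\bar\kappa)^{-1/2}$, and let $t_0$ be the last step with $s_t\le\bar s$.

**Lemma 5.1.** *For $t\le t_0$,*
$$\|(\mathbf w_t,v_t)-s_t(\mathbf e,1)\|\le4\kappa s_t^3,\qquad \|\mathbf Z_t-\bar{\mathbf Z}_t\|_*\le2R+200\kappa R^3s_t/\alpha .$$

**Phase 2: Fitting.** The main task is to show that (4) comes close to a strictly stable minimum.

**Lemma 5.2.** *The orbit (4) is bounded by $C$. For each $\varepsilon>0$ there are $C_\varepsilon=C_\varepsilon(\bar\kappa,\bar h)$ and a step $t_2\in[t_0,t_0+C_\varepsilon/h]$ at which*
$$\|v\mathbf w-\boldsymbol\beta\|\le\varepsilon,\qquad v^2\ge\tfrac25,\qquad v^2+\mathbf w^\top\mathbf H\mathbf w\le2-\tfrac{1-h}9 .$$
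*If the orbit converges to a global minimum, then $\frac12\le v_\infty^2\le1$.*

To prove it, we write $\mathbf w_t=\phi_t(\mathbf H)\boldsymbol\beta$ for a polynomial $\phi_t$. Each value $\phi_t(\lambda)$ is pulled toward $1/v_t$, and $1/v_t$ is pulled toward an average of those values. This suggests that $\max\{\sup\phi_t,1/v_t\}$ decreases.

At large learning rates $1/v_t$ can overshoot. We show that the next step repairs the overshoot before $\phi_t$ is affected (Lemma B.1). The orbit enters the range where this principle applies (Lemmas B.2 and B.3), and it stays there because the layers remain balanced enough (Lemma B.4). A strict form of the principle then drives the residual to zero. After $t_2$, (2) is a contraction for both the neuron and the network.

## 6. An Example

The following case shows why a descent argument cannot reach $\eta_*$. Let $\mathbf X^\top\mathbf y$ be a top eigenvector. Then $\mathbf w_t=v_t\boldsymbol\beta$ and $v^+=v(1+h-hv^2)$. With $a=v^2$,
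$$1-a^+=(1-a)\big[1-ha\,(2+h(1-a))\big].$$
For $h=0.99$ and $a=1.17$ the bracket is below $-1.12$, so the excess loss rises by more than $25\%$ in one step. The increasing branch of the map reaches $a^+=4(1+h)^3/(27h)>1.17$, and backward iterates on this branch tend to zero. So this rise occurs from arbitrarily small initializations.

## 7. Conclusion and Discussion

The two-stage picture of [1] holds on every dataset and at every learning rate below $\eta_*$, with the feature turning toward the least-squares solution in the second stage.

The result has two limits. First, $t_1$ and $q$ are explicit, but $c$ and $C$ come partly from a compactness argument, although they do not depend on $n$, $d$ or $m$. Second, $\eta_*$ is optimal over the labels. For a given label vector we only locate the threshold for these dynamics between $\eta_*$ and $\min\{\kappa,4\}\eta_*$. Finding it exactly, and treating several outputs, remain open.

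## A. Preliminary Lemmas

Let $\mu$ be the spectral measure of $\mathbf H$ at $\boldsymbol\beta$. It is a probability measure on $[h/\kappa,h]$, and all integrals are against $\mu$. The orbit (4) is $\mathbf w_t=\phi_t(\mathbf H)\boldsymbol\beta$, where $\phi_0(\lambda)=\alpha\lambda/k$ and
$$\phi^+=\phi+vg,\qquad v^+=v+\int\phi g,\qquad g=\lambda(1-v\phi).\tag{5}$$
We follow $\phi$ at every $\lambda\in(0,1]$, including points outside the spectrum. Write
$$a=v^2,\quad b=\int\lambda\phi^2,\quad \sigma=\int\lambda\phi,\quad \omega^2=\int\phi^2,\quad \delta=\omega^2-a,\quad F=\delta+\frac{v^3}3-\int\phi .$$
Then (5) reads
$$\phi^+=(1-\lambda a)\phi+\lambda v,\qquad v^+=(1-b)v+\sigma .$$
Since $Y^2=\int\lambda$ and $k^2=\int\lambda^2$, Cauchy–Schwarz gives $k\ge Y^2$ and $\sigma\le Y\sqrt b$. Put
$$\theta=1-Y^2\ge1-h,\qquad \mathrm{res}^2=\int(1-v\phi)^2=\|v\mathbf w-\boldsymbol\beta\|^2 .$$
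A state $(\phi,v)$ is *admissible* if $\phi>0$, $v>0$ and $\delta\ge0$. In that case $v\le\omega\le\sup\phi$.

**Lemma A.1.**

*(a) For every real $\vartheta$, we have $\Delta\delta\le\int(\Delta\phi-\vartheta\phi)^2-\vartheta^2\delta$.*

*(b) If $\delta\ge0$ and $\int g^2\le1$, then $\delta^+\ge0$.*

*(c) If $v,v^+\in[0,1]$, then $\Delta F\le0$.*

*Proof.* By (5), $\int\phi\,\Delta\phi=v\Delta v$. Hence
$$\Delta\delta=\int(\Delta\phi)^2-(\Delta v)^2=\int(\Delta\phi-\vartheta\phi)^2-(\Delta v-\vartheta v)^2-\vartheta^2\delta ,$$
which gives (a). Since $(\Delta v)^2\le\omega^2\int g^2$, we also get $\Delta\delta\ge-\delta\int g^2$, which gives (b).

For (c), note that $\int g=\int g(1-v\phi)+v\Delta v\ge\int g^2+v\Delta v$, and that $\Delta(v^3/3)=a\Delta v+\frac{2v+v^+}3(\Delta v)^2$. Therefore
$$\Delta F\le(a-v)\int g^2+\Big(\frac{2v+v^+}3-1\Big)(\Delta v)^2\le0.\qquad\square$$

**Lemma A.2.** *Suppose that $0<v_j\le1$ for all $j\le t$, that $b_t\le1$, and that $v_{t+1}>1$. Then there is $\lambda_*\in(0,1]$ such that, at time $t$, we have $\phi(\lambda)\le\max\{1,\lambda/\lambda_*\}$ on $(0,1]$ and*
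$$0\le(1-v)(1-b)<\sigma-b\le\min\{\lambda_*,h\}\,\omega(1-\omega).\tag{6}$$

*Proof.* Put $\psi=(1-\phi)/\lambda$. Then
$$\phi^+/\lambda=(1-\lambda a)\,\phi/\lambda+v,\qquad \psi^+=(1-\lambda a)\psi-v(1-v).$$
Up to time $t$, the factor $1-\lambda a$ is nonnegative and decreasing in $\lambda$, and $v(1-v)\ge0$. By induction, $\phi/\lambda$ is positive and nonincreasing, and $\max\{\psi,0\}$ is nonincreasing.

So $\{\phi<1\}$ is an interval starting at $0$. Let $\lambda_*$ be its right endpoint. Then $\phi(\lambda_*)\le1$, and monotonicity of $\phi/\lambda$ gives the bound on $\phi$.

On the support of $\mu$ we have $(\min\{\lambda_*,h\}-\lambda)\,\phi(1-\phi)\ge0$. Integrating and using $\int\phi\le\omega$ gives the last inequality in (6). The strict inequality is a rearrangement of $v^+>1$. $\square$

We will show that every state of the orbit is admissible and satisfies
$$b\le\tfrac{32}{27},\qquad b\le\max\{1,a\}+\tfrac{25}{27}\sqrt\theta,\tag{7}$$
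$$F\le0\quad\text{or}\quad\omega^2\le2.\tag{8}$$

**Lemma A.3.** *Let an admissible state satisfy (7), (8) and $\omega\le C$. If $\mathrm{res}=0$, then $\frac12\le a\le1$. If $\mathrm{res}$ is below a small constant, then $a\ge\frac25$ and $a+b\le2-\theta/9$.*

*Proof.* If $\mathrm{res}=0$, then $\omega=\int\phi=1/v$ and $ab=Y^2$. So $\delta\ge0$ gives $a\le1$. If $a<\frac12$, then $\omega^2>2$ and $F>1/a-1/v-a>2-\sqrt2-\frac12>0$, contradicting (8).

If $b\le1$, then $a+b\le1+ab=2-\theta$. If $b>1$, then (7) gives
$$2-a-b=\frac{\theta-(b-1)^2}b\ge\frac{13}{108}\theta>\frac\theta9 .$$

If the last claim failed along a sequence with $\mathrm{res}\to0$, we could pass to a limit of the bounded numbers $v,\omega,\int\phi,b,Y$. The limit satisfies the relations just used, with $\theta\ge1-\bar h$. This contradicts the strict bounds above. $\square$

**Lemma A.4.** *Let the entries of $\mathbf W(0)$ be independent $\mathcal N(0,\sigma_0^2)$, and let those of $\mathbf v(0)$ be independent signs times $\sigma_1$. Put $\varsigma=(\sigma_0+\sigma_1)/\|\hat{\boldsymbol\beta}\|^{1/2}$ and $K=2+\sqrt{n/m}$. With probability at least $1-2e^{-m/13}$,*
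$$\alpha\ge\varsigma/12,\qquad R\le K\varsigma,\qquad \nu\le K\varsigma+12K^3\varsigma^2 .$$

*Proof.* The coordinates of $\mathbf v(0)+\mathbf W(0)^\top\mathbf e$ are independent. Each has modulus at least $(\sigma_0+\sigma_1)/2$ with probability at least $\Pr(\mathcal N(0,1)\ge\frac12)>0.308$. By Hoeffding's inequality, at least $m/9$ of them do, except with probability $e^{-m/13}$. This bounds $\alpha$. The Gaussian norm bound [18] gives $\|\mathbf P\mathbf W(0)\|\le\sigma_0(\sqrt n+2\sqrt m)$ except with probability $e^{-m/2}$. This bounds $R$. $\square$

*Proof of Proposition 4.2.* We use [13, Theorem 2(ii) and Proposition 3]. They state that, for a linear network with any input covariance and hidden widths at least the rank of the nonzero least-squares solution, only a null set of initializations converges to a global minimum whose top Hessian eigenvalue exceeds $2/\eta$.

At a global minimum, $\eta$ times that eigenvalue equals $\|\mathbf A\|$. There $\mathbf U\mathbf u=\boldsymbol\beta$, so $\|\mathbf U^\top\mathbf H\boldsymbol\beta\|\ge Y^2/\|\mathbf u\|$. Testing $\mathbf A$ on $\mathbf H^{1/2}\boldsymbol\beta$ gives
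$$\|\mathbf A\|\ge\frac{\|\mathbf u\|^2k^2}{Y^2}+\frac{Y^2}{\|\mathbf u\|^2}\ge2k .$$
This proves the first claim. If $\mathbf X^\top\mathbf y$ is a top eigenvector, then $k=h$, which is the second. Finally $\|\mathbf A\|\ge h\|\mathbf u\|^2$, while Theorem 4.1(iii) would give $\|\mathbf u_\infty\|^2\ge\frac12-C\nu$. For $h>4$ and small $\nu$ this forces $\|\mathbf A\|>2$. $\square$

## B. Stage-wise Analysis of Gradient Descent

### B.1. The first stage

*Proof of Lemma 5.1.* Let $\mathbf J(\mathbf g)=\begin{pmatrix}0&\mathbf g\\ \mathbf g^\top&0\end{pmatrix}$, which has norm $\|\mathbf g\|$. Then (1) reads
$$\mathbf Z^+=\mathbf Z+\mathbf J(\mathbf g)\mathbf Z=\mathbf T\mathbf Z-\mathcal N(\mathbf Z),\qquad \mathbf T=\mathbf I+k\mathbf J(\mathbf e),\quad \mathcal N(\mathbf Z)=\mathbf J(\mathbf H\mathbf U\mathbf u)\mathbf Z .$$
Our norm satisfies $\|\mathbf M\mathbf Z\|_*\le\|\mathbf M\|\|\mathbf Z\|_*$, $\|\mathbf x\mathbf p^\top\|_*=\|\mathbf x\|$ and $\|\mathbf Z_0\|_*=R$. Consequently $\|\mathcal N(\mathbf Z)\|_*\le h\|\mathbf Z\|_*^3$ and
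$$\|\mathcal N(\mathbf Z)-\mathcal N(\mathbf Z')\|_*\le3h\max\{\|\mathbf Z\|_*,\|\mathbf Z'\|_*\}^2\,\|\mathbf Z-\mathbf Z'\|_* .\tag{9}$$

The symmetric matrix $\mathbf T$ has eigenvalue $1+k$ on $(\mathbf e,1)$, and its other eigenvalues lie in $[0,1]$. The matrix $\bar{\mathbf Z}_0$ is the projection of $\mathbf Z_0$ onto that eigenvector. So $\|\mathbf T^t(\mathbf Z_0-\bar{\mathbf Z}_0)\|_*\le R$. We prove both bounds by induction, using
$$\sum_{j<t}s_j\le\frac{s_t}k,\qquad \sum_{j<t}s_j^2\le\frac{s_t^2}{2k},\qquad \sum_{j<t}\frac1{s_j}\le\frac2{k\alpha}.$$

The first bound at times $j<t$ gives $\|\bar{\mathbf Z}_j\|_*\le2s_j$. The error at time $t$ is then at most $\sum_{j<t}(s_t/s_j)\,8hs_j^3\le4\kappa s_t^3$.

For the second bound, put $E_t=\|\mathbf Z_t-\bar{\mathbf Z}_t\|_*$ and $\nu_1=200\kappa R^3/\alpha$. We may assume $\nu_1\le1$. If $E_j\le2R+\nu_1s_j$ for $j<t$, then $\|\mathbf Z_j\|_*\le3s_j+2R$, and (9) gives
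$$\begin{aligned}E_t&\le R+3h\sum_{j<t}\frac{s_t}{s_j}(18s_j^2+8R^2)(2R+\nu_1s_j)\\&\le R(1+108\kappa\bar s^2)+\nu_1s_t\Big(\frac{96}{200}+27\kappa\bar s^2+24R^2ht\Big).\end{aligned}$$
Since $\alpha\ge R^3$, we have $ht\le2\kappa\log(1/\alpha)\le6\kappa\log(1/R)$. So $24R^2ht\le\frac14$ for small $R$, and $E_t\le2R+\nu_1s_t$. $\square$

At time $t_0$, write $s=s_{t_0}\ge\bar s/2$. The lemma gives $v\ge s/2$, $\langle\mathbf w,\mathbf e\rangle\ge s/2$ and $\|(\mathbf w,v)\|\le2s$. So the residual $\bar{\mathbf r}$ of $\bar{\mathbf Z}$ satisfies
$$Y^2-\|\bar{\mathbf r}_{t_0}\|^2=2kv\langle\mathbf w,\mathbf e\rangle-ab\ge\tfrac12ks^2-16hs^4\ge k\bar s^2/16 .\tag{10}$$

### B.2. A two-step maximum principle

Define
$$M_1=\begin{cases}1/Y,&Y^2\le\frac12,\\ \min\big\{\sqrt2,\ \sqrt{32/27}\,/Y\big\},&Y^2\ge\frac12.\end{cases}$$
This is continuous in $Y$, and $1\le Y^2M_1^2\le\frac{32}{27}$. For $M\ge1$ let $\ell(M)=M(2-M^2)$. The function $\ell$ is decreasing, and $\ell(M)\le1/M$.

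Fix an interval $I\subset(0,1]$ that carries $\mu$. Let $\mathcal K_M$ be the set of admissible states with
$$\lambda\,\ell(M)\le\phi(\lambda)\le M\quad(\lambda\in I),\qquad v\ge1/M .\tag{11}$$
These sets increase with $M$.

**Lemma B.1.** *Let $1\le M\le M_1$ and $N=M^2-1$. Take a state in $\mathcal K_M$ for which either*

*(a) $v\le1$ and $b\le1+\sqrt\theta$, or*

*(b) $v>1$ and $M\le\frac43$.*

*Then the next state is admissible and satisfies the bounds on $\phi$ in (11). Either it lies in $\mathcal K_M$, or $v^+=(1-\iota)/M$ with $0<\iota\le\min\{\frac16,N^2\}$ and the state after it lies in $\mathcal K_M$.*

*If also $1\notin I$ and $v>1/M$, then one of these two states satisfies every inequality in (11) strictly.*

*Proof.* Put $D=M-\phi\ge0$, $\zeta=Mv-1$ and $\ell=\ell(M)=M(1-N)$. Admissibility gives $v\le M$, so $0\le\zeta\le N$. Also $b\le Y^2M^2$, so $b-1\le\min\{N,\frac5{27}\}$. From (5),
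$$D^+=(1-\lambda a)D+\lambda v\zeta,\qquad \zeta^+=(1-b)\zeta+\int\lambda\phi D .\tag{12}$$

**First claim: the lower bounds persist.** Since $\phi\le M$,
$$\phi^+\ge\phi\,(1-\lambda v\zeta/M).\tag{13}$$
The factor is at least $1/M$ in case (a), and at least $1-N\ge\frac29$ in case (b). So $\phi^+>0$.

If $\lambda a\le1$, then $\phi^+$ is a convex combination of $\phi$ and $1/v\ge1/M$, with positive weight on $1/v$. If $\lambda a>1$, we are in case (b), and $D^+\le MN$ gives $\phi^+\ge\ell>0$. Either way $\phi^+\ge\lambda\ell$, strictly when $\lambda<1$.

If $M\le\sqrt2$, then $|1-v\phi|\le1$. Otherwise $v\le1$ and $YM\le1$, so $\int g^2\le Y^2M^2\le1$. In both situations Lemma A.1(b) gives $\delta^+\ge0$.

**Second claim: $D^+\ge\lambda\zeta\xi$ for some $\xi>0$.** In case (a), (12) gives this with $\xi=v$.

In case (b), the function $\lambda\mapsto(a-1/\lambda)(M-\lambda\ell)$ has derivative $M/\lambda^2-a\ell\ge0$. Hence $(\lambda a-1)D\le\lambda(a-1)MN$, and we may take $\xi=v-MN(a-1)/\zeta$. Put $z=(M-v)/\zeta\in[0,1]$. Direct expansion gives $N(a-1)=\zeta^2(1-z^2)$ and $N=\zeta(1+Mz)$. Therefore
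$$\xi=v-M\zeta(1-z^2)=\ell+\zeta z(N+Mz)\ge\ell>0 .\tag{14}$$

So $\phi^+\le M$. If $\zeta^+\ge0$, the next state lies in $\mathcal K_M$.

Suppose instead that $\iota=-\zeta^+>0$. By (12), $\iota\le(b-1)\zeta\le N^2$. In particular $\zeta>0$ and $b>1$. The latter forces $Y^2>\frac12$, and so $M\le\sqrt2$. In both cases (a) and (b) we then have
$$\zeta\le\tfrac79,\qquad \iota\le\tfrac5{27}\cdot\tfrac79<\tfrac16,\qquad \phi^+\ge\tfrac29\phi .\tag{15}$$
Now $0<v^+<1/M$. As in the first claim, $\phi^{++}>0$, $\phi^{++}\ge\lambda\ell$ and $\delta^{++}\ge0$. Two inequalities remain.

**Third claim: $D^{++}>0$.** We have $M^2(1-a^+)=N+2\iota-\iota^2\ge(1-\iota)(N+2\iota)$. By (12), the second claim and $\zeta/\iota\ge1/(b-1)$,
$$D^{++}\ge\lambda\big[(1-a^+)\zeta\xi-v^+\iota\big]\ge\frac{\lambda\iota(1-\iota)}{M^2}\,(S-M),\qquad S=\Big(\frac N{b-1}+2\zeta\Big)\xi .$$
We check that $S>M$.

- In case (a), $(b-1)^2\le\theta$ gives $b(2-b)\ge Y^2\ge b/M^2$. So $b-1\le N/M^2$, and $S\ge M^2v>M$.
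- In case (b) with $N\le\frac14$, we have $b-1\le N$ and $(1+2\zeta)M\le\frac74$. By (14),
$$S-M\ge(1+2\zeta)\xi-M=\zeta\big[2v-z-(1+2\zeta)M(1-z^2)\big]\ge\zeta\big[\tfrac14-z+\tfrac74z^2\big]>0 .$$
- In case (b) with $\frac14\le N\le\frac79$, we have $b-1\le\frac5{27}$ and $\zeta\ge M-1\ge\frac37N$. By (14),
$$S/M\ge\big(\tfrac{27}5+\tfrac67\big)N(1-N)\ge\tfrac{219}{35}\cdot\tfrac{14}{81}>1 .$$

**Fourth claim: $\zeta^{++}>0$.** By (15), $\iota(\phi+\phi^+)\le\phi^+$. Also $\phi-\phi^+\le D^+$. Hence $\iota(\phi^2-(\phi^+)^2)\le\phi^+D^+$, and (12) gives
$$\zeta^{++}=-\iota+\int\lambda\big(\iota(\phi^+)^2+\phi^+D^+\big)\ge\iota(b-1)>0 .$$

**Strictness.** Let $1\notin I$ and $\zeta>0$. Then $D^+>0$, and the lower bounds on $\phi^+$ are strict. If $\zeta^+>0$, the next state is as required. If $\zeta^+\le0$, the lower bounds on $\phi^{++}$ are strict too. For $\zeta^+<0$ the last two claims finish the proof. For $\zeta^+=0$, (12) gives $D^{++}=(1-\lambda a^+)D^+>0$ and $\zeta^{++}=\int\lambda\phi^+D^+>0$. $\square$

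### B.3. The orbit satisfies the maximum principle

In this subsection $I=(0,1]$, and we only assume $0<\alpha<Y$. Put $x=\phi(1)$ and $\rho=1-vx$, so that $x^+=x+v\rho$. Let $\tau\le\infty$ be the first time at which $v\ge Y$.

**Lemma B.2.** *For $t\le\tau$ the state is admissible, and*
$$\lambda x\le\phi\le x\le M_1,\qquad kx\le v\le x .$$
*For $t<\tau$ we have $\rho>0$. If $\tau<\infty$, the state at time $\tau$ lies in $\mathcal K_{M_1}$.*

*Proof.* The bounds hold at $t=0$, where $\delta=0$. Assume them at some $t<\tau$. Then $vx\le a/Y^2<1$, so $0<\rho\le1-v\phi\le1$. Lemma A.1(b) gives $\delta^+\ge0$. Next,
$$\lambda x^+\le(1-\lambda a)\phi+\lambda v=\phi^+\le\phi+v(1-v\phi)\le x^+ .$$
Also $\Delta v\ge\int\lambda^2x\rho=k^2x\rho$, so $v^+-kx^+\ge(v-kx)(1-k\rho)\ge0$. Admissibility gives $v^+\le x^+$.

To bound $x^+$, write $v=Yz$ with $0<z<1$. From $x\le v/Y^2$,
$$Yx^+\le z+Y^2z(1-z^2).$$
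If $Y^2\le\frac12$, the right side is at most $\frac32z-\frac12z^3\le1$. It is always at most $2z-z^3\le\sqrt{32/27}$. If $Y^2\ge\frac12$, we also have $x^+\le3v-2v^3\le\sqrt2$. So $x^+\le M_1$.

At time $\tau$, we have $v\ge Y\ge1/M_1$ and $\phi\ge\lambda v\ge\lambda\ell(M_1)$. $\square$

Case (b) of Lemma B.1 needs $M\le\frac43$. The next lemma supplies this when $M_1$ is larger.

**Lemma B.3.** *Let $Y^2\le\frac23$. Suppose that $0<v_j\le1$ for $j\le t$, that the states at times $t$ and $t+1$ are admissible, that $b_t\le\frac{32}{27}$, and that $v_{t+1}>1$. Then the state at time $t+1$ lies in $\mathcal K_{4/3}$.*

*Proof.* At time $t$ we have $\sigma\le Y\sqrt b<1$, so $v^+>1$ forces $b<1$. It also forces $v>\frac12$, since otherwise $v^+\le\frac12(1-b)+Y\sqrt b\le\frac12(1+Y^2)<1$. Thus $\phi^+\ge\lambda v\ge\lambda\ell(\frac43)$.

Apply Lemma A.2. From $b<\sigma\le Y\sqrt b$ we get $b<\frac23$. Since $\omega\ge v>\frac12$, we have $\omega(1-\omega)\le v(1-v)$. So (6) shows that $\Lambda=\lambda_*v$ lies in $(1-b,1]$.

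For $\lambda\le\lambda_*$, we have $\phi^+\le1+\lambda v(1-v)\le\frac54$. For $\lambda\ge\lambda_*$,
$$\phi^+\le\frac{\lambda(1+\Lambda-\lambda a)}{\lambda_*}\le\frac{(1+\Lambda)^2}{4v\Lambda}\le\frac{(2-b)^2}{4v(1-b)} .$$
Write $b=\frac23z^2$ with $0\le z<1$. Then $v(1-b)>1-\sigma\ge1-\frac23z$, so
$$\phi^+\le\frac{(3-z^2)^2}{3(3-2z)}\le\frac43 .$$
The last step holds because $4(3-2z)-(3-z^2)^2=(1-z)^3(3+z)\ge0$. $\square$

**Lemma B.4.** *Every state of the orbit is admissible and satisfies $\phi\le M_1$ and (7). For $t\ge\tau$, we have $v\ge5/(6M_1)$, and the state or its successor lies in $\mathcal K_{M_1}$. Every state with $v>1$ lies in $\mathcal K_{4/3}$. From the first such state on, $\lambda\ell(\frac43)\le\phi\le\frac43$.*

*Proof.* Lemma B.2 covers the times up to $\tau$. From $\tau$ on we apply Lemma B.1 repeatedly with $M=M_1$. If $M_1>\frac43$, then $Y^2<\frac23$. In that case we switch to $M=\frac43$ at the first time with $v>1$, as Lemma B.3 allows.

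This proves everything, provided that (7) holds at each state reached, since (7) supplies hypothesis (a). The bound $b\le Y^2M_1^2\le\frac{32}{27}$ is automatic, and it implies (7) when $\theta\ge\frac1{25}$.

So let $\theta<\frac1{25}$. We show that $\delta\le4\theta$ at each state reached. This suffices, because then $b\le a+\delta\le a+\frac45\sqrt\theta$.

Here $M=M_1\le\frac{10}9$. The states reached from time $\tau$ on satisfy $x\ge\ell(M)$ and $v\ge(1-N^2)/M=\ell(M)$. Hence
$$0.85\le v,\ x\le\tfrac{10}9\qquad(t\ge\tau).\tag{16}$$

**A bound on the shape of $\phi$.** Put $\chi=\phi/x$ and $Q=\int\lambda(1-\chi)^2$. For $t\le\tau$ we have $0\le1-\chi\le1-\lambda$. For later times we use
$$x^+-\phi^+=(1-a)(x-\phi)+(1-\lambda)v(1-v\phi).$$
Under (16), $|1-v\phi|\le1$ and $\frac32|1-a|+v\le\frac32$. So the bound $|x-\phi|\le\frac32(1-\lambda)$, which holds at time $\tau$, persists. Since $\lambda(1-\lambda)\le\frac14$, at all times reached
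$$Q\le\tfrac14(1.5/0.85)^2\,\theta\le0.8\,\theta .\tag{17}$$

**A bound on the imbalance.** From (5),
$$\Delta\phi-\frac{v\rho}x\phi=x^+\Delta\chi=v\big[\lambda(1-\chi)-(1-\lambda)\rho\chi\big].$$
Solving the second equality for $\lambda(1-\chi)$ gives
$$\begin{aligned}\Delta\big[\lambda(1-\chi)^2\big]&=-\Big(\frac{2x^+}v-\lambda\Big)(\Delta\chi)^2-2(1-\lambda)\rho\chi\,\Delta\chi\\&\le-\Big(\frac{2x^+}v-1\Big)(\Delta\chi)^2+(1-\lambda)\rho^2\chi^2 .\end{aligned}$$
Lemma A.1(a) with $\vartheta=v\rho/x$ gives $\Delta\delta\le(x^+)^2\int(\Delta\chi)^2-\vartheta^2\delta$.

At each step between states reached, we have
$$(x^+)^2\le\tfrac32\big(2x^+/v-1\big),\qquad \tfrac32(\phi/v)^2\le2.6,\qquad \vartheta^2\le1 .$$
For $t<\tau$ these follow from $v\le x\le x^+\le\frac{10}9$, $\phi/v\le1/Y^2$ and $0<\rho\le1$. For $t\ge\tau$ they follow from (16), which gives $2x^+/v\ge1.8x^+$, $\phi/v\le1.31$, $v/x\le1.31$ and $|\rho|\le0.28$.

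So $G=\delta+\frac32Q$ satisfies, by (17),
$$\Delta G\le\vartheta^2\Big[\frac32\int(1-\lambda)\frac{\phi^2}{v^2}-\delta\Big]\le\vartheta^2(2.6\,\theta-\delta)\le\vartheta^2(3.8\,\theta-G).$$
Since $G_0\le1.2\,\theta$, we get $\delta\le G\le3.8\,\theta$. The bound at time $t$ uses (16) only up to time $t$, so the induction closes. $\square$

### B.4. Reaching a stable minimum

*Proof of Lemma 5.2.* For small $\alpha$ we have $F_0=\alpha^3/3-\alpha Y^2/k\le0$. By Lemma A.3 it suffices to prove two things. First, the orbit is bounded, admissible, and satisfies (7) and (8). Second, for each small $\varepsilon$, we have $\mathrm{res}\le\varepsilon$ within $C_\varepsilon/h$ steps after $t_0$.

**The case $h\le\frac14$.** Suppose that the states up to time $t$ are admissible with $v\le1$. Lemma A.1(c) gives $F_t\le0$, so $\omega^2-\omega\le a-v^3/3\le\frac23$. Hence $\omega\le\frac32$, $b\le\frac9{16}$ and $\int g^2\le h^2(1+\omega)^2<1$. The next state is therefore admissible.

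If $v^+>1$, then (6) forces $\omega<1$. With $\omega\ge v$ it gives $(1-v)(1-b)<h(1-v)$, which is impossible because $1-b\ge\frac7{16}$. So these bounds hold for all time, and they imply (7) and (8).

Now $0\preceq\mathbf A(\bar{\mathbf Z})\preceq(h+b)\mathbf I\preceq\mathbf I$, so $\|\bar{\mathbf r}\|$ is nonincreasing. By (10), for $t\ge t_0$ we have $2kv\omega\ge Y^2-\|\bar{\mathbf r}\|^2\ge k\bar s^2/16$. Thus $v\ge c$ and $\mathbf A(\bar{\mathbf Z})\succeq ch\mathbf I$. This yields $\mathrm{res}_t\le\sqrt\kappa\,(1-ch)^{t-t_0}$.

**The case $h>\frac14$.** Now $\mu$ is carried by $I=[\lambda_0,\bar h]$, where $\lambda_0=1/(4\bar\kappa)$. So $M_1\le C$, and $\alpha<Y$ for small $\nu$. Lemma B.4 gives boundedness, admissibility and (7). Before the first time with $v>1$ we have $F\le0$, and from then on $\omega\le\frac43$. This gives (8).

For $t_0\le t<\tau$, Lemma B.2 gives $\Delta v\ge\lambda_0^2\,v\,\mathrm{res}^2$, while $\bar s/4\le v<1$. So within $C/\varepsilon^2$ steps after $t_0$, either $\mathrm{res}\le\varepsilon$ or time $\tau$ has been reached. It remains to treat $t\ge\tau$.

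*A compact set of states.* Consider all triples $(\mu,\phi_t|_I,v_t)$ with $\mu$ a probability measure on $I$, $0<\alpha<Y$ and $t\ge\tau$. By Lemma B.4 they satisfy $c\le v\le\frac43$ and $\phi\le C$. They also satisfy $\phi\ge c$. Indeed $\phi_\tau\ge\lambda Y$, and later $\phi^+\ge\lambda v$ if $v\le1$, while $\phi^+\ge\lambda\ell(\frac43)$ if $v>1$.

The derivative of $\phi$ in $\lambda$ obeys
$$(\phi')^+=(1-\lambda a)\phi'+v(1-v\phi).$$
Up to time $\tau$, comparison with the recursion for $\phi/\lambda$ gives $|\phi'|\le\phi/\lambda\le C$. Afterwards $|1-\lambda a|\le1-c$ on $I$, so $|\phi'|\le C$ throughout.

Let $\mathcal Z$ be the closure of these triples, with the weak topology on $\mu$ and the uniform topology on $\phi$. By Arzelà–Ascoli it is compact. The update (5) is continuous and maps $\mathcal Z$ into itself. By Lemma B.4, every point of $\mathcal Z$ has the following properties:

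- it is admissible and satisfies (7);
- it lies in $\mathcal K_{4/3}$ if $v>1$;
- it or its successor lies in $\mathcal K_{M_1}$.

*Every orbit in $\mathcal Z$ has $\inf_t\mathrm{res}_t=0$.* Fix an orbit. Let $M\le M_1$ be the infimum of all $M'\ge1$ for which it meets $\mathcal K_{M'}$. By compactness, the closure of the orbit contains a point of $\mathcal K_M$.

Lemma B.1 applies to each such point. If $v\le1$, then (7) gives (a). If $v>1$, then nearby points of the orbit lie in $\mathcal K_{4/3}$, so $M\le\frac43$ and (b) holds.

Suppose that such a point has $\mathrm{res}>0$. If $v=1/M$, then (12) gives $\zeta^+=\int\lambda\phi D>0$, and we pass to its successor. So we may assume $v>1/M$. By Lemma B.1, an iterate of this point satisfies (11) strictly on the compact interval $I$. By continuity, so does a point of the orbit. That point has $1/M<v<M$, so $M>1$, and it lies in $\mathcal K_{M'}$ for some $M'<M$. This contradicts the choice of $M$.

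The open sets $\{\mathrm{res}_j<\varepsilon\}$, $j\ge0$, therefore cover $\mathcal Z$. Finitely many of them suffice. This bounds the waiting time in terms of $\varepsilon$, $\bar\kappa$ and $\bar h$. $\square$

### B.5. The second stage

*Proof of Theorem 4.1.* Recall that $E_t=\|\mathbf Z_t-\bar{\mathbf Z}_t\|_*$, and note that $ch\le q\le h/4$. Fix a small constant $\varepsilon$, chosen below, and take $t_2$ from Lemma 5.2.

**Up to time $t_2$.** Lemma 5.1 gives $E_t\le C\nu$ for $t\le t_0$. Since $\bar{\mathbf Z}_t$ is bounded, (9) gives $E^+\le(1+Ch)E$ while $E\le1$. So $E_t\le C'_\varepsilon\nu\le\varepsilon$ for $t\le t_2$, provided that the constant in Assumption 4.1(3) is small enough.

**Contraction after $t_2$.** On bounded sets, $\mathbf A$ is $Ch$-Lipschitz. At time $t_2$, the matrix $\mathbf A(\bar{\mathbf Z})$ is within $Ch\varepsilon$ of $v^2\mathbf H+\mathbf H^{1/2}\mathbf w\mathbf w^\top\mathbf H^{1/2}$. By Lemma 5.2, the spectrum of the latter lies in $[\frac{2h}{5\kappa},\,2-\frac{1-h}9]$. So for small $\varepsilon$ there is a radius $c_0$, independent of $\varepsilon$, such that
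$$\|\mathbf I-\mathbf A(\mathbf Z)\|\le1-q\qquad\text{whenever }\|\mathbf Z-\bar{\mathbf Z}_{t_2}\|\le c_0 .$$
While the two orbits stay in this ball, (2) gives
$$\|\mathbf r_t\|,\ \|\bar{\mathbf r}_t\|\le C\varepsilon\sqrt h\,(1-q)^{t-t_2}.\tag{18}$$
A step of (1) has length at most $C\sqrt h$ times the norm of the residual. So each orbit moves by at most $C\varepsilon h/q\le C\varepsilon$ in total. We fix $\varepsilon$ so that $\varepsilon+C\varepsilon<c_0$. Then both orbits stay in the ball, (18) holds for all $t\ge t_2$, and both converge to global minima.

**Tracking after $t_2$.** We have
$$\mathbf Z^+-\bar{\mathbf Z}^+=(\mathbf I+\mathbf J(\mathbf g))(\mathbf Z-\bar{\mathbf Z})+\mathbf J(\mathbf g-\bar{\mathbf g})\bar{\mathbf Z},$$
where $\mathbf g=\mathbf H^{1/2}\mathbf r$ and $\bar{\mathbf g}=\mathbf H^{1/2}\bar{\mathbf r}$. With $C_1=\sup_t\|\bar{\mathbf Z}_t\|_*$, this identity and (2) give
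$$E^+\le(1+\sqrt h\|\mathbf r\|)E+C_1\sqrt h\,\|\mathbf r-\bar{\mathbf r}\|,\qquad \|\mathbf r^+-\bar{\mathbf r}^+\|\le(1-q)\|\mathbf r-\bar{\mathbf r}\|+ChE\|\bar{\mathbf r}\| .$$
Put $\tilde E=E+C_1\sqrt h\,\|\mathbf r-\bar{\mathbf r}\|/q$. By (18),
$$\tilde E_{t+1}\le\big(1+Ch(1-q)^{t-t_2}\big)\tilde E_t .$$
The product of these factors is at most $e^{Ch/q}\le C$, and $\tilde E_{t_2}\le C\nu$. So $E_t\le C\nu$ for all $t$. With (3) and the last sentence of Lemma 5.2, this proves (iii).

**The two stages.** The first bound in (i) is Lemma 5.1 for $t\le t_0$. For $t_0<t\le t_1$ it follows from boundedness, since then $\bar s<s_t\le1$. The second bound follows from the first, because $\big|\|\mathbf r\|^2-Y^2\big|\le Ch\|\mathbf Z\|^2$ and $Y^2\ge h/\kappa$.

Finally, $t_2\le t_1+C/h$ and $q\le h/4$ give $(1-q)^{t_1-t_2}\le C$. So (ii) follows from (18) for $t\ge t_2$, and from boundedness for $t_1\le t<t_2$. $\square$
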